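# Reward-free Reinforcement Learning Is System Identification under Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free reinforcement learning (RL) asks an agent to explore so that it can later return a near-optimal policy for every reward. System identification asks it to learn the dynamics. The second goal implies the first, and Cheng et al. (2023) left open how they are related in general. In this paper we compare the two goals on each model class separately. We first show that, without structural assumptions, identification can be exponentially harder. We then prove that the goals are equivalent under low-rank MDPs. For every finite class $\mathcal M$ of rank-$d$ MDPs with horizon $H$, any $\epsilon$-optimal reward-free algorithm can be converted into one that learns the trajectory law of every policy to accuracy $\tilde O(H\sqrt d\,\epsilon)$. The conversion adds $O(H^2d\log|\mathcal M|/\epsilon^2)$ episodes, whatever the numbers of states and actions. A lower bound shows that the factor $H\sqrt d$ is necessary, and the two bounds match up to a constant when $H$ is polynomial in $d$. Finally, we show that in an arbitrary MDP, a reward-free planner and data from one fixed policy suffice to evaluate every Markov policy, with no coverage assumption and no model class.

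## 1 Introduction

In reward-free RL, an agent explores an unknown environment without seeing a reward, and must afterwards return a near-optimal policy for whichever reward it is given (Jin et al., 2020). Its sample complexity has been studied for tabular MDPs (Jin et al., 2020; Ménard et al., 2021), linear MDPs (Wagenmaker et al., 2022) and general model classes (Chen, Mei and Bai, 2022).

For low-rank MDPs, whose features are unknown, FLAMBE (Agarwal et al., 2020) and RAFFLE (Cheng et al., 2023) reach this goal through an apparently harder one. They perform *system identification*, that is, they learn a model that is accurate under every policy, and then plan in that model. Cheng et al. (2023) conclude by asking how the two goals are related in general. The missing direction matters. If policies for all rewards could be learned from far fewer episodes than a model, model-based exploration would be wasteful.

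Worst-case rates cannot settle this. Over all low-rank classes, the cost of either goal grows at least linearly with the number $K$ of actions (Cheng et al., 2023). A particular class may be much easier, as linear MDPs are, and it could be easy for only one of the goals. We therefore ask the following questions.

- Does a reward-free algorithm for a class yield an identification algorithm for the same class at comparable cost?
- If so, how much accuracy must be lost?
- If not, what does reward-free RL learn about the environment?

### 1.1 Main Contributions

- **Lower bound:** There is a class with two actions on which reward-free RL needs no episodes and identification needs $2^{\Omega(H)}$. Even at rank $d$, reward-free RL to accuracy $\epsilon$ can need no episodes while identification to accuracy $H\sqrt d\,\epsilon/100$ needs $\Omega(K)$.

- **Algorithm:** We give a reduction, PLAID, that treats the output of any reward-free algorithm as a black box. Its analysis constructs, from two models that differ, a state-action reward on which no policy does well in both.

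- **Sample complexity:** On every finite rank-$d$ class, PLAID turns an $\epsilon$-optimal planner into a model of accuracy $O(H\sqrt d\,\Lambda\epsilon)$, where $\Lambda=1+\log H/\log(2d)$. The extra cost is additive and does not involve $K$. If rewards may depend on the next state, no rank assumption is needed and the optimal loss factor is $\Theta(H)$.

- **Near-accurate policy evaluation:** On every class, estimating the occupancy measures of all Markov policies is equivalent to reward-free RL together with estimating those of one policy. The equivalence loses a factor of two in episodes and $\tilde O(H^2)$ in accuracy.

## 2 Preliminaries and Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. For a kernel $P_h$ and a function $f$, we write $P_hf(s,a)=\sum_{s'}P_h(s'|s,a)f(s')$.

### 2.1 Episodic MDPs

The state space $\mathcal S$ and action space $\mathcal A$ are finite but arbitrarily large, with $|\mathcal A|=K\ge2$. The horizon is $H\ge2$ and the initial state $s_1$ is fixed. A *model* is a sequence $P=(P_1,\dots,P_{H-1})$ of transition kernels. We omit the transition after step $H$, since no reward depends on it. For a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$, let $P(\tau)=\prod_{h<H}P_h(s_{h+1}|s_h,a_h)$.

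Policies may be randomized and history-dependent unless they are called Markov. Every policy is a mixture of members of the finite set $\Pi$ of deterministic policies. We fix an arbitrary action $a^\circ$ and let $\pi^\circ$ be the policy that always plays it. Expectation under $P$ and $\pi$ is denoted by $\mathbb E^P_\pi$.

For functions $r_h:\mathcal S\times\mathcal A\to\mathbb R$, let $\|r\|=\sum_h\|r_h\|_\infty$. The reward $r$ is *admissible* if $r\ge0$ and $\|r\|\le1$. The value of a policy is $V^\pi_{P,r}=\mathbb E^P_\pi\sum_hr_h(s_h,a_h)$, and its *loss* is $\max_{\pi'}V^{\pi'}_{P,r}-V^\pi_{P,r}$.

### 2.2 Low-rank MDPs

**Definition 1** (Low-rank MDPs). A model has rank at most $d$ if $P_h(s'|s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle$ for every $h$, where $\phi_h$ and $\mu_h$ take values in $\mathbb R^d$.

We need no normalization of the features.

**Assumption 1** (Realizability). The true model $P^\star$ belongs to a known finite class $\mathcal M$.

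### 2.3 Reward-free RL and Learning Objectives

**Definition 2** ($\epsilon$-optimal planner). A planner $\psi$ maps each admissible reward to a Markov policy. It is $\epsilon$-optimal in $P$ if $\psi(r)$ has loss at most $\epsilon$ in $P$ for every admissible $r$.

A reward-free algorithm explores and then outputs a planner. For a signed reward $r\ne0$, we let $\psi(r)$ be the response to the admissible reward $(r_h+\|r_h\|_\infty)/(2\|r\|)$. Thus
$$\text{the loss of }\psi(r)\text{ for the reward }r\text{ is at most }2\|r\|\epsilon.\tag{1}$$

Let $\mathrm{TV}_\pi(P,P')$ be the total variation distance between the trajectory laws of $\pi$ in $P$ and in $P'$. Define the pseudometric $\rho(P,P')=\max_\pi\mathrm{TV}_\pi(P,P')$.

**Definition 3** (System identification). A model $\hat P$ identifies $P^\star$ to accuracy $\epsilon$ if $\rho(P^\star,\hat P)\le\epsilon$.

Planning in such a model gives a $2\epsilon$-optimal planner. Agarwal et al. (2020) and Cheng et al. (2023) use the *per-step error*
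$$e(P^\star,\hat P)=\max_{\pi,h}\mathbb E^{P^\star}_\pi\mathrm{TV}\big(P^\star_h(\cdot|s_h,a_h),\hat P_h(\cdot|s_h,a_h)\big).$$
Lemma 1 in Appendix A gives $e/2\le\rho\le He$, so our upper bounds also hold for their criterion.

**Definition 4** (Evaluation). A model $\hat P$ evaluates $P^\star$ to accuracy $\epsilon$ if $|V^\pi_{\hat P,r}-V^\pi_{P^\star,r}|\le\epsilon$ for all Markov $\pi$ and admissible $r$.

Equivalently, every occupancy measure, meaning the law of $(s_h,a_h)$ under a Markov policy, is correct to within $\epsilon$ in total variation.

## 3 Lower Bound on Sample Complexity

We begin with two limits on what a planner can reveal. The proof is in Appendix C.

**Theorem 1** (Lower bound). Consider identification algorithms that succeed with probability at least $2/3$ on every model in the class.

(a) For $H\ge4$ and $K=2$, there is a class with $\log|\mathcal M|\le H$ on which one planner is exactly optimal in every model. Achieving per-step error below $1/2$ requires at least $2^{H-3}/3$ episodes.

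(b) Let $H\ge3$, $d\ge4$, $K\ge2$ and $0<\epsilon\le1/(H\sqrt d)$. There is a class of $K+1$ models of rank at most $d$ on which one planner is $\epsilon$-optimal in every model. Identification to accuracy $H\sqrt d\,\epsilon/100$ requires at least $K/(2H^2d\epsilon^2)$ episodes.

In (b), $K$ is arbitrary and $\log|\mathcal M|=\log(K+1)$. Hence no reduction can achieve a loss factor of $H\sqrt d/100$, even with an overhead polynomial in $H$, $d$, $1/\epsilon$ and $\log|\mathcal M|$.

The two constructions hide dynamics in different ways. In (a), the unknown transition permutes equally likely states, which changes no occupancy measure. In (b), it perturbs about $d$ states in orthogonal directions, so a bounded reward sees only a $1/\sqrt d$ fraction of the perturbation on average. It also occurs at a random step, which costs a further factor of $H$.

## 4 The PLAID Algorithm

This section presents PLAID (Algorithm 1), which completes a planner into a model.

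**Summary of design novelty:** PLAID combines two sources of information. The planner shows how each action differs from $a^\circ$, however many actions there are. It need not show what $a^\circ$ itself does: if actions do not affect the dynamics, the greedy planner is optimal in every model. Additional episodes supply this missing part. They have to cover only one action per state, so their number does not depend on $K$.

**Planner-based elimination.** The agent discards each model in which $\psi$ is not $\epsilon$-optimal. This uses no interaction.

**Design of exploration policy.** The agent keeps weights $w_t$ on the remaining models. For a distribution $p$ on $\Pi$, define
$$I_t(P,p)=\mathbb E_{\pi\sim p}\,\mathbb E_{P'\sim w_t}\,\mathrm{TV}_\pi(P,P')^2.$$
It chooses $p$ so that, of any two distant models, at least one disagrees with the current weights. This step and the weight update follow the estimation-to-decisions method (Foster et al., 2021) with tempered aggregation (Chen, Mei and Bai, 2022). Our contribution is to prove that a good $p$ exists once the planner has been used for elimination.

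> **Algorithm 1: PLAID (PLanner-Aided IDentification)**
>
> **Input:** class $\mathcal M$, planner $\psi$, accuracies $\epsilon$ and $\Delta$, number of episodes $T$.
>
> **Phase I: Elimination**
> 1. Let $\mathcal M_0=\{P\in\mathcal M:\psi\text{ is }\epsilon\text{-optimal in }P\}$.
> 2. Let $\mathcal F=\{(P,P')\in\mathcal M_0^2:\rho(P,P')>\Delta\}$. If $\mathcal F$ is empty, return any member of $\mathcal M_0$, or any model if $\mathcal M_0$ is empty.
>
> **Phase II: Exploration**
>
> 3. Let $w_1$ be uniform on $\mathcal M_0$. For $t=1,\dots,T$:
>    - Choose $p_t\in\arg\max_p\min_{(P,P')\in\mathcal F}\,[I_t(P,p)+I_t(P',p)]$.
>    - Execute a policy drawn from $p_t$ and observe the trajectory $\tau^t$.
>    - Set $w_{t+1}(P)\propto w_t(P)\sqrt{P(\tau^t)}$.
>
> **Output:** $\hat P\in\arg\min_{P\in\mathcal M_0}\sum_tI_t(P,p_t)$.

PLAID is a statistical reduction. We do not claim that it is computationally efficient.

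## 5 Upper Bounds on Sample Complexity

Our main result shows that the loss in Theorem 1(b) is essentially the only one. Recall that $\Lambda=1+\log H/\log(2d)$. The proof is in Appendix A, and constants are not optimized.

**Theorem 2** (Reward-free RL implies system identification). Suppose that Assumption 1 holds, every model in $\mathcal M$ has rank at most $d$, and $\psi$ is $\epsilon$-optimal in $P^\star$. For $\epsilon,\delta\in(0,1)$, set
$$\Delta=10^6H\sqrt d\,\Lambda\,\epsilon,\qquad T=\left\lceil\frac{1600H^2d\log(|\mathcal M|/\delta)}{\epsilon^2}\right\rceil.$$
With probability at least $1-\delta$, the output of PLAID satisfies $\rho(P^\star,\hat P)\le\Delta$.

Let $N_{\rm rf}(\epsilon,\delta)$ and $N_{\rm id}(\epsilon,\delta)$ be the minimax numbers of episodes for the two goals on $\mathcal M$, with failure probability $\delta$. For every finite rank-$d$ class, we obtain
$$N_{\rm rf}(2\Delta,2\delta)\ \le\ N_{\rm id}(\Delta,2\delta)\ \le\ N_{\rm rf}(\epsilon,\delta)+O\!\left(\frac{H^2d\log(|\mathcal M|/\delta)}{\epsilon^2}\right).$$
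Thus reward-free algorithms yield identification algorithms, and identification lower bounds yield reward-free lower bounds. By Theorem 1(b), the ratio $\Delta/\epsilon$ is optimal up to $O(\Lambda)$. This factor is always $O(\log H)$, and it is constant when $H\le\mathrm{poly}(d)$.

If the effect of one action is known, for instance an action that ends the episode, neither extra episodes nor a model class is needed.

**Corollary 1** (The planner determines the model). Let $P$ and $P'$ have rank at most $d$, with $P_h(\cdot|s,a^\circ)=P'_h(\cdot|s,a^\circ)$ for all $h$ and $s$. If one planner is $\epsilon$-optimal in both, then $\rho(P,P')\le\Delta$.

The rank matters because a state-action reward cannot choose its test of the next state according to the current state. Consider instead *transition rewards* $r_h(s,a,s')$, normalized in the same way.

**Theorem 3** (Transition rewards). Suppose that Assumption 1 holds and $\psi$ is $\epsilon$-optimal in $P^\star$ for all admissible transition rewards. Then $\psi$ and $\lceil2\log(|\mathcal M|/\delta)/\epsilon^2\rceil$ episodes of $\pi^\circ$ suffice to identify $P^\star$ to accuracy $14H\epsilon$ with probability at least $1-\delta$.

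The proof is in Appendix B, and Appendix C shows that the factor $H$ is necessary. On the class in Theorem 1(a), reward-free RL is therefore exponentially harder with transition rewards than with state-action rewards.

## 6 Near-Accurate Policy Evaluation

By Theorem 1(a), a planner for state-action rewards need not reveal the kernel of a general MDP. We now show that it does reveal how all Markov policies compare with $\pi^\circ$. This section uses neither low rank nor Assumption 1.

### 6.1 The PlanEval Algorithm

Fix a deterministic Markov policy $\pi$ and an admissible reward $r$. For a step $k$ and a price function $u:\mathcal S\to[-1,1]$, define
$$R^{k,u}_h(s,a)=r_h(s,a)+\begin{cases}-3\cdot\mathbf 1\{a\ne a^\circ\},&h<k,\\ u(s)\mathbf 1\{a=a^\circ\}-3\cdot\mathbf 1\{a\notin\{a^\circ,\pi_k(s)\}\},&h=k,\\ -3\cdot\mathbf 1\{a\ne\pi_h(s)\},&h>k.\end{cases}$$
This reward makes the planner follow $\pi^\circ$ before step $k$ and $\pi$ afterwards. At step $k$, it offers the payment $u(s)$ for playing $a^\circ$ in place of $\pi_k(s)$.

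For each $k$, PlanEval searches for the indifference price at all states in parallel.

1. Assign to each state the interval $[-1,1]$, or $\{0\}$ if $\pi_k(s)=a^\circ$.
2. Repeat $J=\lceil\log_2(1/\epsilon)\rceil$ times. Let $u(s)$ be the current midpoint and call $\sigma=\psi(R^{k,u})$. Keep the upper half of the interval if $\sigma_k(\pi_k(s)|s)\ge1/2$, and the lower half otherwise.
3. Return the final midpoint $\hat A_k(s)$.

### 6.2 Guarantee on Accuracy

**Theorem 4** (Guarantee for policy evaluation). Let $\psi$ be $\epsilon$-optimal in an arbitrary model $P$, where $0<\epsilon\le1/2$. PlanEval makes $HJ$ calls to $\psi$, has no other access to $P$, and satisfies
$$\Big|V^\pi_{P,r}-\mathbb E^P_{\pi^\circ}\sum_{k=1}^H\big(r_k(s_k,a^\circ)+\hat A_k(s_k)\big)\Big|\le17JH^2\epsilon.$$

The expectation can be estimated from logged episodes of $\pi^\circ$, even if $\pi$ visits entirely different states.

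Let $N_{\rm ev}$ be the minimax cost of evaluation. Let $N_\circ$ be the minimax cost of estimating the $H$ state distributions of $\pi^\circ$ in total variation.

**Corollary 2.** For every class of models, finite or infinite, and $0<\epsilon\le1/2$,
$$N_{\rm ev}(40JH^2\epsilon,2\delta)\ \le\ N_{\rm rf}(\epsilon,\delta)+N_\circ(\epsilon,\delta)\ \le\ 2N_{\rm ev}(\epsilon/2,\delta).$$

Both proofs are in Appendix D.

## 7 Related Work

**Reward-free RL and model estimation.** Chen, Mei and Bai (2022) define decision-estimation coefficients for reward-free learning and for all-policy model estimation, and bound the former by the latter. This is the direction from models to policies. Theorem 2 gives a converse for sample complexity under low rank, and Theorem 1(a) shows that some assumption is needed.

**RL under low-rank MDPs.** Agarwal et al. (2020) and Cheng et al. (2023) give worst-case bounds for identification. Huang and Cheng (2026) obtain near-optimal worst-case bounds for a known reward. All of these grow with $K$. The model-free algorithms of Modi et al. (2021) and Chen et al. (2022) plan for a restricted class of rewards, whereas Theorem 2 requires all admissible rewards.

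**Recovering models from agents.** Richens et al. (2025) extract transition probabilities from agents that achieve multi-step temporal goals. Cifuentes (2026) extends their result to stochastic policies and partial observability. Letcher et al. (2026) recover models from action values. Closest to our work, Batra (2026) studies exactly optimal actions in discounted MDPs. That work shows that state-action rewards leave the kernel ambiguous, while transition rewards essentially determine it. The same distinction appears in Theorems 1(a) and 3. Our planners are only approximately optimal, from a single initial state, and our bounds do not depend on the numbers of states and actions.

## 8 Conclusions

Under low-rank MDPs, reward-free RL and system identification are equivalent on every finite class, up to an additive number of episodes and an accuracy factor of $\tilde\Theta(H\sqrt d)$. In general MDPs they can differ exponentially, and reward-free RL corresponds to learning occupancy measures.

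Some questions remain. For the weaker per-step criterion, our bounds place the loss factor between $\Omega(\sqrt d)$ and $\tilde O(H\sqrt d)$. We do not know whether $\Lambda$, the additive term in Theorem 2, or the factor $H^2$ in Theorem 4 can be improved. An oracle-efficient version of PLAID is also open.

---

## Appendix A: Proof of Theorem 2

We first fix notation and outline the proof. For two models $P$ and $P'$, let
$$g_h(s,a)=\mathrm{TV}\big(P_h(\cdot|s,a),P'_h(\cdot|s,a)\big),\qquad C_h(s'|s,a)=\min\{P_h(s'|s,a),P'_h(s'|s,a)\}.$$
We write $g_h^{P,P'}$ when the pair needs to be specified. The kernel $C_h$ has total mass $1-g_h$.

Couple the two models under a policy $\pi$ by using common actions and maximally coupled transitions until their states first differ. For a function $F$ of the history up to $(s_h,a_h)$, let $\tilde{\mathbb E}_\pi F$ be the expectation of $F$ times the indicator that the runs still agree at step $h$. In other words, histories are weighted using the kernels $C_j$. For $F\ge0$,
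$$\tilde{\mathbb E}_\pi F\le\min\{\mathbb E^P_\pi F,\ \mathbb E^{P'}_\pi F\}.\tag{2}$$
The probability that the runs separate is $\mathrm{sep}_\pi(P,P')=\sum_{h<H}\tilde{\mathbb E}_\pi g_h(s_h,a_h)$.

**Proof outline.** **Step 1** shows that two models are close if they agree on $a^\circ$ and share near-optimal policies.

**Proposition 1.** Suppose that $P_h(\cdot|s,a^\circ)=P'_h(\cdot|s,a^\circ)$ for all $h$ and $s$. Suppose also that for each admissible reward, some policy has losses in $P$ and $P'$ that sum to at most $\epsilon'$. Let $\pi$ be deterministic and Markov, and let $L_h\subseteq\mathbb R^{\mathcal S}$ be subspaces of dimension at most $2d$. Let $\kappa_h(s)$ be the $\ell_1$ distance from $(P_h-P'_h)(\cdot|s,\pi_h(s))$ to $L_h$. Then
$$\mathrm{sep}_\pi(P,P')\le10^5H\sqrt d\,\Lambda\epsilon'+80\sqrt d\sum_{h<H}\mathbb E^{P'}_\pi\kappa_h(s_h).$$

**Step 2** removes the assumption on $a^\circ$ when no policy is informative. Put $\eta=\epsilon/(20H\sqrt d)$.

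**Proposition 2.** Let $w$ and $\nu$ be distributions on $\mathcal M_0$ such that
$$\mathbb E_{P\sim\nu,\,P'\sim w}\,\mathrm{TV}_\pi(P,P')^2\le\eta^2\quad\text{for all }\pi\in\Pi.\tag{3}$$
Define the model $\bar P$ by $\bar P_h=\mathbb E_{P'\sim w}P'_h$. Then some $P$ in the support of $\nu$ satisfies $\rho(P,\bar P)\le\Delta/2$.

**Step 3** uses the minimax theorem to show that every round of PLAID makes progress.

### A.1 Supporting Lemmas

**Lemma 1.** For any two models and any policy $\pi$:

(a) $\mathbb E^P_\pi g_h\le2\,\mathrm{TV}_\pi(P,P')$.

(b) $\mathrm{TV}_\pi(P,P')\le\mathrm{sep}_\pi(P,P')\le\mathbb E^P_\pi\sum_hg_h$.

(c) $\mathrm{sep}_\pi(P,P')\le2\,\mathbb E^P_\pi\min\{1,\sum_hg_h\}$.

(d) A deterministic Markov policy maximizes $\mathrm{sep}_\pi(P,P')$. The maximum is $v_1(s_1)$, where $v_H=0$ and $v_h(s)=\max_a[g_h+C_hv_{h+1}](s,a)$.

*Proof.* For (a), draw $(s_h,a_h)$ under $P$ and draw $s_{h+1}$ from $P'_h$. This hybrid law is at distance $\mathbb E^P_\pi g_h$ from the law of the triple under $P$. It is within $\mathrm{TV}_\pi(P,P')$ of the law under $P'$. The triangle inequality gives (a).

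Part (b) follows from the coupling and (2). For (c), let $G_h=\sum_{j\le h}g_j(s_j,a_j)$ along the run in $P$. Separation at a step with $G_h\le1$ has probability at most $\mathbb E^P_\pi\sum_hg_h\mathbf 1\{G_h\le1\}$. Separation at any other step requires $G_{H-1}>1$. Each contribution is at most $\mathbb E^P_\pi\min\{1,G_{H-1}\}$. Part (d) is dynamic programming. ∎

The next lemma gives one bounded random function that detects any fixed vector of a subspace with constant probability. Its first step is the change of density of Lewis (1978).

**Lemma 2** (Random test). Let $L\subseteq\mathbb R^{\mathcal S}$ have dimension at most $n$. There is a random $\xi:\mathcal S\to[-1,1]$, with the same law as $-\xi$, such that for every $v\in L$,
$$\Pr\big(|\langle v,\xi\rangle|\ge\|v\|_1/(8\sqrt n)\big)\ge1/48.$$

*Proof.* It suffices to treat dimension exactly $n\ge1$. Let $b(s)\in\mathbb R^n$ be the rows of a basis matrix, and discard states with $b(s)=0$. For a positive probability vector $\lambda$, put $A(\lambda)=\sum_sb(s)b(s)^\top/\lambda(s)$.

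The function $\log\det A(\lambda)$ tends to infinity at the boundary of the simplex, so it has an interior minimizer. At the minimizer, $b(s)^\top A^{-1}b(s)/\lambda(s)^2$ is constant in $s$. Averaging over $\lambda$ shows that this constant is $n$. The vectors $x(s)=A^{-1/2}b(s)/\lambda(s)$ therefore satisfy
$$\|x(s)\|_2^2=n,\qquad\sum_s\lambda(s)x(s)x(s)^\top=I.$$
Each $v\in L$ has the form $v(s)=\lambda(s)\langle\alpha,x(s)\rangle$. By Cauchy–Schwarz, $\|v\|_1\le\|\alpha\|_2$.

Let $Z$ be a standard Gaussian vector and set $\xi(s)=\sin(\langle Z,x(s)\rangle/\sqrt n)$. Fix $v\ne0$, and put $F(Z)=\langle v,\xi\rangle$ and $\beta=\|\alpha\|_2/\sqrt n$. Then
$$\nabla F=\frac1{\sqrt n}\sum_s\lambda(s)\langle\alpha,x(s)\rangle\cos\!\Big(\frac{\langle Z,x(s)\rangle}{\sqrt n}\Big)x(s).$$
Bessel's inequality in $L^2(\lambda)$ gives $\|\nabla F\|_2\le\beta$. As $F$ is odd, the Gaussian Poincaré inequality $\mathrm{Var}\,F\le\mathbb E\|\nabla F\|_2^2$ gives $\mathbb EF^2\le\beta^2$.

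Let $Z_\alpha=\langle Z,\alpha\rangle/\|\alpha\|_2$. Each cosine has mean $e^{-1/2}$, so Gaussian integration by parts gives $\mathbb E[FZ_\alpha]=e^{-1/2}\beta\ge0.6\beta$. Let $p=\Pr(|F|\ge\beta/8)$. Using $\mathbb E|Z_\alpha|\le0.8$, $\mathbb EZ_\alpha^4=3$ and Hölder's inequality,
$$0.6\beta\le0.1\beta+\beta(3p)^{1/4}.$$
Hence $p\ge1/48$. ∎

The following lemma is the core of the argument. It uses tests at all steps to construct one reward on which the two models call for different decisions. We prescribe both optimal value functions and then solve for the reward, in the spirit of potential-based shaping (Ng et al., 1999).

**Lemma 3** (Conflicting reward). Suppose that $P$ and $P'$ agree on $a^\circ$. Fix a deterministic Markov policy $\pi$, a number $c>0$, and functions $f_1,\dots,f_{H-1}:\mathcal S\to\mathbb R$. There are functions $D_h,U_h$ and a reward $r$ with the following properties, where
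$$\Gamma_h=(P_h-P'_h)f_h+\tfrac12(P_h+P'_h)D_{h+1}.$$

(i) $|D_h|\le U_h\le c$, and $D_h,U_h$ do not depend on $f_1,\dots,f_{h-1}$.

(ii) For $h<H$ and $a=\pi_h(s)$,
$$U_h(s)\ge\max\big\{C_hU_{h+1}(s,a),\ \min\{c,|\Gamma_h(s,a)|/2\}\big\}.$$

(iii) $\|r\|\le2\sum_h\|f_h\|_\infty+2Hc$.

(iv) For the reward $r$, the losses of any policy in $P$ and $P'$ sum to at least $U_1(s_1)$.

*Proof.* **Construction of $D$ and $U$.** Set $D_H=U_H=0$ and proceed backwards. At $(h,s)$, let $a=\pi_h(s)$ and abbreviate
$$\gamma=\Gamma_h(s,a),\quad u=C_hU_{h+1}(s,a),\quad\gamma^\circ=\Gamma_h(s,a^\circ),\quad u^\circ=C_hU_{h+1}(s,a^\circ).$$
We have $u,u^\circ\le c$. Since the models agree on $a^\circ$, we also have $\gamma^\circ=C_hD_{h+1}(s,a^\circ)$, and so $|\gamma^\circ|\le u^\circ$. Put $m=\min\{c,(|\gamma|+u)/2\}$. Define $D_h(s)$, $U_h(s)$ and a set $B_h(s)$ of actions as follows.

| Case | $B_h(s)$ | $D_h(s)$ | $U_h(s)$ |
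|---|---|---|---|
| $\lvert\gamma\rvert\le u$ | $\{a\}$ | $\gamma$ | $u$ |
| $\lvert\gamma\rvert>u$ and $u^\circ\ge m$ | $\{a^\circ\}$ | $\gamma^\circ$ | $u^\circ$ |
| $\lvert\gamma\rvert>u$ and $u^\circ<m$ | $\{a,a^\circ\}$ | $m\,\mathrm{sign}(\gamma)$ | $m$ |

Properties (i) and (ii) follow directly, using $u\le m\le|\gamma|$ in the last two cases. We also have
$$\min_{b\in B_h(s)}\Gamma_h(s,b)\le D_h(s)\le\max_{b\in B_h(s)}\Gamma_h(s,b),\tag{4}$$
$$|\Gamma_h(s,b)-D_h(s)|+C_hU_{h+1}(s,b)\ge U_h(s)\quad\text{for }b\in B_h(s).\tag{5}$$
Both are equalities in the first two cases. In the third, (4) holds because $|\gamma^\circ|<m\le|\gamma|$. For $b=a$, the left side of (5) is $|\gamma|-m+u\ge m$. For $b=a^\circ$, it is at least $|\gamma^\circ-D_h(s)|+|\gamma^\circ|\ge m$.

**Construction of $r$.** With $f_0=0$, let $W_h=f_{h-1}+D_h/2$ and $W'_h=f_{h-1}-D_h/2$. Then $W_h-W'_h=D_h$ and $P_hW_{h+1}-P'_hW'_{h+1}=\Gamma_h$. Set $r_H(s,b)=f_{H-1}(s)$. For $h<H$, set
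$$r_h(s,b)=\min\big\{W_h(s)-P_hW_{h+1}(s,b),\ W'_h(s)-P'_hW'_{h+1}(s,b)\big\}-c\,\mathbf 1\{b\notin B_h(s)\}.$$
Then $\|r_h\|_\infty\le\|f_{h-1}\|_\infty+\|f_h\|_\infty+2c$, which gives (iii).

**Losses.** The Bellman gaps at $(h,s,b)$ are
$$W_h-r_h-P_hW_{h+1}=(D_h-\Gamma_h)_++c\,\mathbf 1\{b\notin B_h(s)\},$$
$$W'_h-r_h-P'_hW'_{h+1}=(\Gamma_h-D_h)_++c\,\mathbf 1\{b\notin B_h(s)\}.$$
Both are nonnegative, and by (4) each vanishes for some action. Thus $W$ and $W'$ are the optimal value functions in $P$ and $P'$. In each model, the loss of a policy is its expected sum of gaps.

The two gaps sum to at least $U_h(s)-C_hU_{h+1}(s,b)$. This follows from (5) if $b\in B_h(s)$, and from $U_h\le c$ otherwise. Apply (2) to each gap. The two losses of any policy $\sigma$ then sum to at least
$$\sum_{h<H}\tilde{\mathbb E}_\sigma\big[U_h(s_h)-C_hU_{h+1}(s_h,a_h)\big]=U_1(s_1).\qquad∎$$

### A.2 Proof of Proposition 1

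Let $n=2d$ and $c=\sqrt n$, and write $g_h(s)=g_h(s,\pi_h(s))$. We apply Lemma 3 to tests of random size. A small discrepancy needs a large test, and we use large tests with correspondingly small probability.

**Choice of tests.** Define the set of levels
$$\mathcal Q=\{c^{-i}:i=0,1,\dots,\ c^{-i}>1/H\}\cup\{1/H\}.$$
It contains $1$ and has at most $2+\log_cH=2\Lambda$ elements. For each $h$, draw $\omega_h$ uniformly from $[0,1]$ and draw $\xi_h$ from Lemma 2 for $L_h$, all independently. Set
$$X_h=\max\{1/q:q\in\mathcal Q,\ \omega_h\le q\},\qquad f_h=16\sqrt n\,X_h\xi_h.$$
Then $\mathbb EX_h\le|\mathcal Q|\le2\Lambda$, so Lemma 3(iii) gives $\mathbb E\|r\|\le66H\sqrt n\Lambda$. By Lemma 3(iv) and the rescaling in (1),
$$\mathbb E\,U_1(s_1)\le132H\sqrt n\,\Lambda\epsilon'.\tag{6}$$

**Contribution of one state.** Let $q_h(s)$ be the largest level not exceeding $g_h(s)$, or $1/H$ if there is none. Then
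$$g_h/q_h\le c,\qquad q_h\le\max\{g_h,1/H\}.$$
Call $(h,s)$ *marked* if $\omega_h\le q_h(s)$. In that event $X_h\ge1/q_h(s)$.

Fix $(h,s)$ and drop these arguments. Let $v=(P_h-P'_h)(\cdot|s,\pi_h(s))$, so that $\|v\|_1=2g$. Suppose that $\kappa\le g/(10\sqrt n)$. Apply Lemma 2 to a nearest point of $L_h$. With probability at least $1/48$,
$$|\langle v,\xi_h\rangle|\ge\frac{2g-\kappa}{8\sqrt n}-\kappa\ge\frac g{8\sqrt n}.$$

By Lemma 3(i), the second term of $\Gamma_h$ is independent of $(\omega_h,\xi_h)$. Since $\xi_h$ is symmetric, with probability at least $1/96$ the last display holds and the two terms of $\Gamma_h$ do not have opposite signs. If $(h,s)$ is also marked, then $|\Gamma_h|\ge2g/q$, and Lemma 3(ii) gives $U_h(s)\ge g/q$. Marking has probability $q$. Hence
$$\mathbb E\big[U_h(s)\mathbf 1\{(h,s)\text{ is marked}\}\big]\ge\frac{g_h(s)-10\sqrt n\,\kappa_h(s)}{96}.\tag{7}$$
This also holds when $\kappa>g/(10\sqrt n)$, since the right side is then negative.

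**Summation along trajectories.** Apply $U_h\ge C_hU_{h+1}$ repeatedly along $\pi$, stopping at the first marked state. For every realization of the tests,
$$U_1(s_1)\ge\sum_{h<H}\tilde{\mathbb E}_\pi\big[U_h(s_h)\mathbf 1\{\text{the first mark is at step }h\}\big].$$
Along a fixed path, the marks before step $h$ are independent of each other, and they are jointly independent of $U_h$ and $\omega_h$. The probability that none occurs is
$$\prod_{j<h}(1-q_j)\ge(1-1/H)^{H-1}\prod_{j<h}(1-g_j)\ge e^{-1}\prod_{j<h}(1-g_j).$$
Taking expectations and using (7) and (2), we get
$$96\,\mathbb E\,U_1(s_1)\ge e^{-1}\sum_h\tilde{\mathbb E}_\pi\Big[g_h\prod_{j<h}(1-g_j)\Big]-10\sqrt n\sum_h\mathbb E^{P'}_\pi\kappa_h.\tag{8}$$

Let $\bar{\mathbb E}$ be expectation under $\pi$ and the kernels $C_h/(1-g_h)$, defined arbitrarily where $g_h=1$. Then $\mathrm{sep}_\pi=\bar{\mathbb E}[1-\prod_h(1-g_h)]$. Since $2g\ge1-(1-g)^2$, the first sum in (8) equals
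$$\bar{\mathbb E}\sum_hg_h\prod_{j<h}(1-g_j)^2\ \ge\ \tfrac12\bar{\mathbb E}\Big[1-\prod_h(1-g_h)^2\Big]\ \ge\ \tfrac12\mathrm{sep}_\pi.$$
Combining this with (6) and (8) gives
$$\mathrm{sep}_\pi\le2e\sqrt{2d}\,\Big(96\cdot132\,H\Lambda\epsilon'+10\sum_h\mathbb E^{P'}_\pi\kappa_h\Big),$$
which implies the claim. ∎

### A.3 Proof of Proposition 2

By convexity, (3) holds for randomized policies too. Let $P\sim\nu$ and $P',P''\sim w$ be independent.

**The mean model predicts each fixed policy.** Fix $\pi$. The triangle inequality through $P$ shows that $\mathrm{TV}_\pi(P',P'')$ has $L^2$ norm at most $2\eta$. By convexity and Lemma 1(a),
$$\mathbb E^{P'}_\pi g_h^{P',\bar P}\le2\,\mathbb E_{P''}\mathrm{TV}_\pi(P',P'').$$
Together with Lemma 1(b), this gives
$$\big\|\mathbb E^{P'}_\pi g_h^{P',\bar P}\big\|_{L^2(w)}\le4\eta,\qquad\mathbb E_{P'}\mathrm{TV}_\pi(P',\bar P)\le4H\eta\le\epsilon/5.\tag{9}$$
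The planner is $\epsilon$-optimal in every $P'$. Applying (9) to $\psi(r)$ and to an optimal policy of $\bar P$ shows that it is $1.4\epsilon$-optimal in $\bar P$.

**Matching the action $a^\circ$.** For each $P$, form $\tilde P$ from $\bar P$ by replacing every row for $a^\circ$ with the corresponding row of $P$. Let $\sigma_P$ attain $\rho(\tilde P,\bar P)$, and put $y_{P,h}(s)=g_h^{P,\bar P}(s,a^\circ)$. The policy $\sigma_P$ does not depend on $P'$. By Lemma 1(b,c) and (9),
$$\rho(\tilde P,\bar P)\le2\,\mathbb E^{\bar P}_{\sigma_P}\min\Big\{1,\sum_hy_{P,h}(s_h)\Big\}\le8H\eta+2\sum_h\mathbb E_{P'}\mathbb E^{P'}_{\sigma_P}y_{P,h}(s_h).\tag{10}$$

We now use a standard decoupling argument (Russo and Van Roy, 2016). Fix $P'$ and $h$, and let $x_P$ be the law of $s_h$ under $(P',\sigma_P)$. These vectors span a space of dimension at most $d$, because $P'$ has rank at most $d$. With $\Sigma=\mathbb E_Px_Px_P^\top$, Cauchy–Schwarz gives
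$$\mathbb E_P\langle x_P,y_{P,h}\rangle\le\sqrt{\mathbb E\,x_P^\top\Sigma^\dagger x_P}\,\sqrt{\mathbb E\,y_{P,h}^\top\Sigma\,y_{P,h}}\le\sqrt{d\;\mathbb E_{P,Q\sim\nu}\langle x_Q,y_{P,h}\rangle^2},\tag{11}$$
where $Q$ is an independent copy of $P$.

For any fixed policy $\sigma$, let $\sigma'$ follow $\sigma$ before step $h$ and play $a^\circ$ from then on. The triangle inequality and Lemma 1(a) give
$$\mathbb E^{P'}_\sigma y_{P,h}(s_h)\le2\,\mathrm{TV}_{\sigma'}(P,P')+\mathbb E^{P'}_{\sigma'}g_h^{P',\bar P}.$$
By (3) and (9), the right side has $L^2(\nu\otimes w)$ norm at most $6\eta$. Apply this with $\sigma=\sigma_Q$, average (11) over $P'$, and substitute into (10). We obtain
$$\mathbb E_{P\sim\nu}\,\rho(\tilde P,\bar P)\le8H\eta+12H\sqrt d\,\eta\le\epsilon.$$
Fix $P$ in the support of $\nu$ with $\rho(\tilde P,\bar P)\le\epsilon$. The planner is $\epsilon$-optimal in $P$ and $3.4\epsilon$-optimal in $\tilde P$. These two models agree on $a^\circ$.

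**Applying Proposition 1.** Let $\pi$ be a deterministic Markov policy maximizing $\mathrm{sep}_\pi(P,\tilde P)$. The model $\tilde P$ need not have low rank, but we can approximate it along $\pi$. Changing the trajectory law from $\tilde P$ to $\bar P$ and then to $P'$, and using (9), gives
$$\mathbb E_{P'}\,\mathbb E^{\tilde P}_\pi g_h^{P',\bar P}\le\epsilon+4H\eta+4\eta\le1.5\epsilon.$$
Choose $P'$ with $\sum_h\mathbb E^{\tilde P}_\pi g_h^{P',\bar P}\le1.5H\epsilon$. Let $L_h$ be the span of the rows of $P_h$ and $P'_h$.

If $\pi_h(s)=a^\circ$, then $\kappa_h(s)=0$. Otherwise $\kappa_h(s)\le2g_h^{P',\bar P}(s,\pi_h(s))$. Lemma 1(b) and Proposition 1, applied to the pair $(P,\tilde P)$, now give
$$\rho(P,\bar P)\le\epsilon+4.4\cdot10^5H\sqrt d\,\Lambda\epsilon+240H\sqrt d\,\epsilon\le\Delta/2.\qquad∎$$

### A.4 Proof of Theorem 2 and Corollary 1

By assumption $P^\star\in\mathcal M_0$, so the theorem is immediate if $\mathcal F$ is empty. Otherwise, we claim that in every round
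$$I_t(P,p_t)+I_t(P',p_t)>\eta^2\quad\text{for all }(P,P')\in\mathcal F.\tag{12}$$

Suppose not. By the finite minimax theorem, there is a distribution on $\mathcal F$ under which $I_t(P,p)+I_t(P',p)$ has mean at most $\eta^2$ for every $p$. Let $\bar P$ be the mean model of $w_t$. Each pair in $\mathcal F$ has a member at distance more than $\Delta/2$ from $\bar P$. Select such a member and let $\nu$ be its law. Then $(w_t,\nu)$ satisfies (3), contradicting Proposition 2.

Next, define
$$Z_t=\frac1{|\mathcal M_0|}\sum_{P\in\mathcal M_0}\prod_{i\le t}\sqrt{\frac{P(\tau^i)}{P^\star(\tau^i)}}\ \ge\ \frac1{|\mathcal M|}.$$
For probability vectors $p$ and $q$, we have $\sum\sqrt{pq}\le1-\mathrm{TV}(p,q)^2/2$. Therefore
$$\mathbb E[Z_t/Z_{t-1}\mid\text{past}]\le\exp\big(-I_t(P^\star,p_t)/2\big).$$
Thus $Z_T\exp(\frac12\sum_tI_t(P^\star,p_t))$ has mean at most one. By Markov's inequality, with probability at least $1-\delta$,
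$$\sum_tI_t(P^\star,p_t)\le2\log(|\mathcal M|/\delta).$$
On this event, the minimizer $\hat P$ obeys the same bound. The two sums total at most $4\log(|\mathcal M|/\delta)\le T\eta^2$. By (12), $(P^\star,\hat P)\notin\mathcal F$, which proves Theorem 2.

For Corollary 1, let $\pi$ maximize the separation probability, and let $L_h$ be the span of the rows of both models. Proposition 1 applies with $\epsilon'=2\epsilon$ and $\kappa_h=0$. ∎

## Appendix B: Proof of Theorem 3

Write $P=P^\star$. Among the models in $\mathcal M$ for which $\psi$ is $\epsilon$-optimal, let $P'$ maximize the likelihood of the $T$ episodes of $\pi^\circ$. Consider a model at distance more than $\epsilon$ from $P$ under $\pi^\circ$. By Markov's inequality for the square root of the likelihood ratio, its likelihood is at least that of $P$ with probability at most $e^{-T\epsilon^2/2}\le\delta/|\mathcal M|$. Hence $\mathrm{TV}_{\pi^\circ}(P,P')\le\epsilon$ with probability at least $1-\delta$. Assume this event.

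Take $v_h\in[0,1]$ from Lemma 1(d), and put $m_h=g_h-(P_h-C_h)v_{h+1}\in[0,g_h]$. At $(h,s,a)$, let $E=\{s':P_h(s'|s,a)>P'_h(s'|s,a)\}$ and define
$$r_h(s,a,s')=-g_h+\frac{m_h+g_h}{g_h}\big(\mathbf 1\{s'\in E\}-P'_h(E|s,a)\big).$$
Set the reward to zero when $g_h=0$ or $h=H$. Then $\|r\|\le3H$. The conditional mean of $r_h$ is $m_h$ under $P$ and $-g_h$ under $P'$.

Since $m_h+P_hv_{h+1}=g_h+C_hv_{h+1}$, the optimal value function in $P$ is $v$. By (2), the loss of $\sigma=\psi(r)$ in $P$ is at least
$$\sum_{h<H}\tilde{\mathbb E}_\sigma[v_h-g_h-C_hv_{h+1}]=v_1(s_1)-\mathrm{sep}_\sigma.$$
In $P'$, compare $\sigma$ with $\pi^\circ$. By Lemma 1(a,b), its loss is at least
$$\mathbb E^{P'}_\sigma\sum_hg_h-\mathbb E^{P'}_{\pi^\circ}\sum_hg_h\ge\mathrm{sep}_\sigma-2H\epsilon.$$
Each loss is at most $6H\epsilon$ by (1). Adding the two bounds gives $\rho(P,P')\le v_1(s_1)\le14H\epsilon$. ∎

## Appendix C: Proof of Theorem 1 (Lower Bound on Sample Complexity)

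### C.1 Step 1: Construction of Hard MDP Instances

**Part (a).** The first $H-3$ actions deterministically write a word $\ell\in\{0,1\}^{H-3}$, which is the state at step $H-2$. The remaining transitions ignore the action.

- The state at step $H-1$ is $(\ell,y)$, where $y$ is a fair bit.
- In the reference model $P^0$, the state at step $H$ is again $(\ell,y)$.
- For each word $\ell^*$, the model $P^{\ell^*}$ differs only by moving $(\ell^*,y)$ to $(\ell^*,1-y)$.

**Part (b).** Let $\mathcal A=[K]$ and $m=H-2\ge H/3$. Let $n$ be the largest power of two not exceeding $d-2$, so that $n-1\ge d/8$. Let $\chi_1,\dots,\chi_{n-1}\in\{\pm1\}^n$ be the nonconstant rows of the Sylvester–Hadamard matrix. Set $\theta=\epsilon m\sqrt{n-1}/2\le1/2$.

The states are a waiting state, contexts $x\in[n-1]$, outputs $y\in[n]$, and a sink. As in Domingues et al. (2021) and Cheng et al. (2023), the waiting state spreads the hard transition over time. Here the waiting time is random.

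- The agent starts in the waiting state. At step $h\le m$, it moves to a uniform context with probability $1/(m-h+1)$, and otherwise stays. It therefore occupies a context at a uniformly random step in $\{2,\dots,H-1\}$.
- In $P^0$, every action at a context leads to a uniform output.
- In $P^k$, for $k\in[K]$, action $k$ at context $x$ instead leads to $y$ with probability $(1+\theta\chi_x(y))/n$.
- Outputs lead to the sink, which is absorbing.

Each kernel has at most $n+2\le d$ distinct rows. Indicator features for these rows give rank at most $d$. They also satisfy the feature normalization of Cheng et al. (2023).

### C.2 Step 2: Analysis of Hard MDP Instances

In both parts, the planner returns an optimal Markov policy of $P^0$.

**Part (a).** Under any Markov policy, the law of each $(s_h,a_h)$ is the same in all models. Every model has an optimal Markov policy, so the planner is exactly optimal.

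Consider the policy that writes $\ell$. For any estimate, its errors at step $H-1$ against $P^0$ and $P^\ell$ under this policy sum to at least one. The two success events are therefore disjoint. The laws of the algorithm's transcript must then be at least $1/3$ apart in total variation.

In $T$ episodes under $P^0$, some $\ell$ is visited with probability at most $T/2^{H-3}$. The two transcripts can be coupled to agree until that visit. Thus $T\ge2^{H-3}/3$.

**Part (b).** Fix an admissible reward and a Markov policy $\pi$. At step $h+1$, the value of an output $y$ is $r^\pi_{h+1}(y)=\sum_a\pi_{h+1}(a|y)r_{h+1}(y,a)$ plus a constant. The vectors $\chi_x$ have mean zero and are orthonormal under the uniform law. By Cauchy–Schwarz and Bessel's inequality, with $x$ and $y$ uniform,
$$|V^\pi_{P^k,r}-V^\pi_{P^0,r}|\le\frac\theta m\sum_{h=2}^{H-1}\mathbb E_x\big|\mathbb E_y[\chi_x(y)r^\pi_{h+1}(y)]\big|\le\frac{\theta\|r\|}{m\sqrt{n-1}}\le\frac\epsilon2.$$
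Hence the planner is $\epsilon$-optimal in every model.

The policy that always plays $k$ shows that $\rho(P^0,P^k)\ge\theta/2$. Since $H\sqrt d\,\epsilon/100<\theta/4$, the success events for $P^0$ and $P^k$ are disjoint.

Each episode visits one context. Under $P^0$, some action $k$ is therefore played at contexts at most $T/K$ times in expectation. Each such play contributes $-\frac12\log(1-\theta^2)\le\theta^2$ to the Kullback–Leibler divergence between the transcripts. Pinsker's inequality gives $1/3\le\sqrt{T\theta^2/(2K)}$. Therefore
$$T\ge\frac{2K}{9\theta^2}\ge\frac K{2H^2d\epsilon^2}.\qquad∎$$

**Two variants.** For the per-step criterion, take $m=1$ and $\theta=\epsilon\sqrt{n-1}/2$. The errors of any estimate against $P^0$ and $P^k$ at step 2 then sum to at least $\theta/2$. The same proof shows that per-step error $\sqrt d\,\epsilon/25$ requires $\Omega(K)$ episodes.

For transition rewards, take $m=H-2$, $n=2$, $\epsilon\le1/H$ and $\theta=\epsilon m/4$. The value difference is at most $(\theta/m)\sum_h(\|r_h\|_\infty+\|r_{h+1}\|_\infty)\le\epsilon/2$. The planner is again $\epsilon$-optimal, while identification to accuracy $H\epsilon/60$ requires $\Omega(K)$ episodes.

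## Appendix D: Proof of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Let $Q^\pi$ be the action-value function of $\pi$ for $(P,r)$. Put $A_k(s)=Q^\pi_k(s,\pi_k(s))-Q^\pi_k(s,a^\circ)\in[-1,1]$. The performance difference identity (Kakade and Langford, 2002) states that
$$V^\pi_{P,r}=\mathbb E^P_{\pi^\circ}\sum_k\big(r_k(s_k,a^\circ)+A_k(s_k)\big).\tag{13}$$

Consider one call $\sigma=\psi(R^{k,u})$. Since $\|R^{k,u}\|\le4H$, its loss is at most $8H\epsilon$ by (1). Backward induction gives the following facts about this reward.

- After step $k$, following $\pi$ is optimal.
- At step $k$, if $\pi_k(s)\ne a^\circ$, the optimal action value of $\pi_k(s)$ minus that of $a^\circ$ is $A_k(s)-u(s)$. Every other action has gap at least $2$.
- Optimal state values lie in $[0,2]$. Before step $k$, every action other than $a^\circ$ has gap at least $1$.

Say that the call *errs* at $s$ if $A_k(s)$ lies strictly on the discarded side of $u(s)$. At such a state, with probability at least $1/2$ the policy $\sigma$ plays an action whose gap is at least $|A_k(s)-u(s)|$.

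Couple $\sigma$ with $\pi^\circ$ until it first plays another action. A deviation before step $k$ costs at least $1$, which is at least $|A_k-u|/2$ at every state. Therefore
$$\tfrac12\,\mathbb E^P_{\pi^\circ}\big[|A_k(s_k)-u(s_k)|\,\mathbf 1\{\text{the call errs at }s_k\}\big]\le8H\epsilon.$$

If $A_k(s)$ lies outside the final interval, the nearer endpoint is the price in some call that erred at $s$. Writing $u_j$ for the price in call $j$, we have
$$|A_k(s)-\hat A_k(s)|\le2^{-J}+\sum_{j=1}^J|A_k(s)-u_j(s)|\,\mathbf 1\{\text{call }j\text{ errs at }s\}.$$
The expectation under $\pi^\circ$ is at most $\epsilon+16JH\epsilon$. Summing over $k$ and using (13) completes the proof. ∎

*Proof of Corollary 2.* Run a reward-free algorithm and an estimator of the state distributions of $\pi^\circ$. Output any model in the class for which both outputs are $\epsilon$-accurate. With probability at least $1-2\delta$, the true model is one such model.

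The functions $\hat A_k$ depend only on $\psi$, $\pi$ and $r$, so Theorem 4 applies with the same functions in both models. Their state distributions under $\pi^\circ$ are within $2\epsilon$ of each other. Each function $r_k(\cdot,a^\circ)+\hat A_k$ takes values in $[-1,2]$. The values of $\pi$ in the two models therefore differ by at most
$$34JH^2\epsilon+6H\epsilon\le40JH^2\epsilon.$$
A randomized Markov policy is a mixture of deterministic Markov policies, so it obeys the same bound. This proves the first inequality.

Conversely, a model that evaluates to accuracy $\epsilon/2$ supplies both an $\epsilon$-optimal planner and the required state distributions. ∎
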